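# A Short Route to the High-dimensional Theory of Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the proportional hazards model with Gaussian covariates and $p/n\to\delta\in(0,1)$, Ye, Zhang and Zhou found that (i) the maximum partial likelihood estimator (MPLE) exists on one side of a sharp threshold and not on the other; (ii) its bias and variance are determined by three scalar equations. Their arguments rest on the Convex Gaussian Min-max Theorem (CGMT). We derive both results from a calculation in one real variable, which measures how much closer a cone comes to a Gaussian vector when a random line is added to it. The proofs need no Gaussian comparison inequality, minimax duality, integral geometry or concentration inequality.

**Keywords:** Cox Regression, High-dimensionality, Phase Transition, Random Subspace, Wald Test.

## 1 Introduction

### 1.1 Background

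The model of Cox (1972) gives a subject with covariates $X_i\in\mathbb R^p$ the hazard $\lambda_0(s)\exp(X_i^\top\beta^*)$, where the function $\lambda_0$ is unknown. The usual estimator of $\beta^*$ maximizes the partial likelihood. For fixed $p$ it is consistent and asymptotically normal.

Ye, Zhang and Zhou (2022), henceforth YZZ, described what happens when $p$ is proportional to the sample size $n$. Above a critical ratio the MPLE ceases to exist. Below that ratio it is biased, and the Fisher information no longer gives its variance.

### 1.2 Motivation

Both findings replace a Gaussian matrix by a single Gaussian vector, and the known justifications of this step use substantial machinery. We ask:

- (A) Can the threshold be obtained by a direct calculation?
- (B) Does the same calculation give the bias and the variance?

### 1.3 Prior works and our contribution

Two routes to such thresholds are known. The first uses the comparison inequality of Gordon (1988) in one direction and adds duality for the other; see Stojnic (2013), Thrampoulidis et al. (2018) and Han and Ren (2022). YZZ take this route. They pass from a linear program to its Lagrangian, apply the CGMT and compute a polar cone. Massa (2025) applies the CGMT to a parametric hazards model.

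The second route, taken for other regression models by Candès and Sur (2020) and Koriyama and Bellec (2025), quotes the approximate kinematic formula of Amelunxen et al. (2014). That formula depends on conic intrinsic volumes, the Crofton and Steiner formulas, and a concentration theorem. Amelunxen and Lotz (2017) develop the exact formulas for polyhedral cones from their face structure.

Our contribution is a proof that replaces this machinery.

- (i) We prove the phase transition, Theorem 3.1 of YZZ, in full. The whole argument, including its one tool, is in Sections S1 and S2.
- (ii) With the same tool we prove the error formulas and the null distribution, Theorems 4.1–4.3 of YZZ. As in that paper, these statements presuppose that their defining equations are well posed. The convergence assumptions A3 and A4 of YZZ are not needed.

### 1.4 Technical tools

Let $K$ be a cone and $h$ a standard Gaussian vector. Add independent random lines to $K$ until it absorbs $h$, and let $\tau$ be the number of lines used. We show that

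$$\operatorname{dist}^2(h,K)\overset d=\chi^2_\tau$$

when $K$ is convex, and that an inequality between the Laplace transforms holds for every cone. Since $\chi^2_\tau$ is close to $\tau$, the threshold follows.

To add one line $\mathbb Rg$, we maximize $\exp\{-s\operatorname{dist}^2(h+tg,K)\}$ over $t$. The gain over $t=0$ is at most the total rise of this function as $t$ moves away from $0$, with equality in the convex case. The expected rise is a one-dimensional integral.

The convex identity can also be deduced from known results, namely the chi-bar-square form of the Steiner formula (McCoy and Tropp, 2014) and Glasauer's projection formula (see Götze et al., 2019, Corollary 3.7 and Remark 3.9). Our Corollary S1.3(a) is an asymptotic form of Gordon's escape theorem. What we believe to be new is the direct proof. It borrows the rotation of a Gaussian pair from the Maurey–Pisier argument (Pisier, 1986), and the use of the joint law of value and slope from Rice (1945).

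In the applications, the reduction to a cone follows Candès and Sur (2020) and YZZ, and the limiting equations are those of YZZ. Locating a minimizer by comparing optimal values is standard (Thrampoulidis et al., 2018). Our normalization of the fitted vector appears in Koriyama and Bellec (2025). The symmetry argument for null coordinates comes from El Karoui et al. (2013) and Sur and Candès (2019).

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 concludes. All proofs are in the supplementary material below.

## 2 Preliminaries

### 2.1 Basic setup

Let $(X_i,T_i,C_i)$, $1\le i\le n$, be i.i.d. The covariate $X_i$ is $N(0,\Sigma)$ with $\Sigma$ nonsingular. The survival time $T_i$ has hazard $\lambda_0(s)\exp(X_i^\top\beta^*)$, and the censoring time $C_i$ is independent of $(X_i,T_i)$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$.

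Throughout, $p/n\to\delta\in(0,1)$, while $\lambda_0$, the censoring law and $\kappa^2=\operatorname{var}(X_i^\top\beta^*)$ are fixed. We exclude the trivial case $\mathbb P(\Delta_1=1)=0$. We write "w.h.p." for "with probability tending to one".

For $u\in\mathbb R^n$, define the convex functions

$$G_n(u)=\sum_{i=1}^n\Delta_i\log\Big(\frac1n\sum_{j:Y_j\ge Y_i}e^{u_j}\Big),\qquad \ell(u)=G_n(u)-\Delta^\top u .$$

Let $X$ have rows $X_i^\top$. The log partial likelihood is $-\ell(X\beta)/n$. The MPLE *exists* if this function has a unique maximizer $\widehat\beta$.

### 2.2 Separating the signal

Put $d=p-1$. Whiten the covariates and rotate the signal onto the first axis. This gives an invertible linear change of parameter $\beta\leftrightarrow(t,w)\in\mathbb R\times\mathbb R^d$ such that

$$X\beta=tq+Aw,\qquad X\beta^*=\kappa q. \tag{1}$$

Here $q\sim N(0,I_n)$, and the $n\times d$ matrix $A$ has i.i.d. $N(0,1)$ entries and is independent of $(q,Y,\Delta)$. Let $h\sim N(0,I_n)$ be independent of all these variables.

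## 3 Existence of the MPLE

The risk sets determine the convex cone

$$\mathcal M=\{m\in\mathbb R^n:\ m_i\le m_j\text{ whenever }\Delta_i=1\text{ and }Y_j\ge Y_i\}.$$

Set

$$H_n=\frac1n\min_{t\in\mathbb R,\ m\in\mathcal M}\|h-tq-m\|^2 .$$

Let $h_L$ and $h_U$ be the lower and upper limits of $H_n$ in probability:

$$h_L=\sup\{c:H_n\ge c\text{ w.h.p.}\},\qquad h_U=\inf\{c:H_n\le c\text{ w.h.p.}\}.$$

**Theorem 3.1.** *If $\delta<h_L$, then w.h.p. the MPLE exists. If $\delta>h_U$, then w.h.p. it does not exist. In particular, when $h_L=h_U$ their common value is a sharp threshold.*

**Remark 3.1.** YZZ write $\liminf H_n$ and $\limsup H_n$ without naming a mode of convergence. Almost sure lower and upper limits enclose $[h_L,h_U]$, so that reading is covered too. The proof also allows $\kappa$ to vary with $n$ in a bounded set.

## 4 The Asymptotic Theory

### 4.1 Error analysis

In this section we assume:

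- **A1** The $X_{ij}$ are i.i.d. $N(0,1/p)$, and $\kappa=\|\beta^*\|/\sqrt p>0$.
- **A2** $p/n\to\delta\in(0,1)$.

Let $R(s)=\lambda_0(s)\mathbb E[\mathbf 1\{Y_1\ge s\}e^{\kappa q_1}]$, so that $R(s)\,ds=\mathbb P(\Delta_1=1,\,Y_1\in ds)$. For $t\in\mathbb R$ and $b,\gamma>0$, put $\xi=tq+bh+\gamma\Delta$. Let the deterministic functions $S,\Lambda$ and the random variables $U_i$ solve

$$S(s)=\mathbb E\big[\mathbf 1\{Y_1\ge s\}e^{U_1}\big],\qquad \Lambda(y)=\int_0^y\frac{R(s)}{S(s)}\,ds,\qquad U_i+\gamma\Lambda(Y_i)e^{U_i}=\xi_i . \tag{2}$$

Define

$$M(t,b,\gamma)=\int\log S(s)\,R(s)\,ds+\frac\gamma2\,\mathbb E\big[\Lambda(Y_1)^2e^{2U_1}\big]. \tag{3}$$

With the partial derivatives $M_1,M_2,M_3$ evaluated at $(\kappa a,\,b,\,b\sqrt\delta/r)$, the equations of YZZ are

$$M_1=\mathbb E[\Delta_1q_1],\qquad M_2=\sqrt\delta\,r,\qquad M_3=-\frac{r^2}2+\frac{\mathbb E\Delta_1}2 . \tag{4}$$

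YZZ differentiate $M$ and state their theorems in terms of *the* solutions of (2) and (4). We record what this presupposes.

- **A0** For all $t\in\mathbb R$ and $b,\gamma>0$, system (2) has a solution for which $U_1$ and both terms of (3) are finite. The function $M$ has partial derivatives. System (4) has exactly one solution $(a^*,b^*,r^*)$ with $b^*,r^*>0$.

Let $P^\perp$ be the orthogonal projection onto $(\beta^*)^\perp$.

**Theorem 4.1.** *Under A0–A2, the MPLE exists w.h.p., and*

$$\frac{\widehat\beta^\top\beta^*}{\|\beta^*\|^2}\to^p a^*,\qquad \frac{\|P^\perp\widehat\beta\|}{\sqrt p}\to^p b^* .$$

**Theorem 4.2.** *Under A0–A2,*

$$\frac{\|\widehat\beta-\beta^*\|^2}{\|\beta^*\|^2}\to^p(a^*-1)^2+\frac{(b^*)^2}{\kappa^2},\qquad \frac{\|\widehat\beta-a^*\beta^*\|^2}{p}\to^p(b^*)^2 .$$

**Remark 4.1.** YZZ write $e^{U_1}$ as $K(\xi_1,\Lambda(Y_1),1/\gamma)$ and expand $\Lambda(Y_1)^2$ as a double integral. In their notation, $\mathbb E\Delta_1=1-\mathbb E[S(C|\kappa Z)]$ and $\mathbb E[\Delta_1q_1]=-\mathbb E[S(C|\kappa Z)Z]$. They take the observation period to be $[0,1]$, whereas ours is arbitrary. The coefficient $\gamma/2=b\sqrt\delta/(2r)$ in (3) is the one derived in their supplement; their main text prints $b/(2r\sqrt\delta)$.

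### 4.2 Asymptotic distributions

**Theorem 4.3.** *Assume A0–A2, and let $\mathcal S\subseteq\{j:\beta_j^*=0\}$ have fixed size $l$. Then $\widehat\beta_{\mathcal S}/b^*\to^dN(0,I_l)$, and hence $\sum_{j\in\mathcal S}(\widehat\beta_j/b^*)^2\to^d\chi^2_l$.*

## 5 Conclusion

The existence and the location of the MPLE both depend on whether a random subspace meets a cone. Building the subspace one line at a time answers that question by calculus.

We have not addressed whether A0 holds for every $\delta<h_L$. Koriyama and Bellec (2025) settle the corresponding question for separable losses.

---

# Supplementary Material

## S1 Adding random lines to a cone

A *cone* is a set $K\subseteq\mathbb R^n$ that contains $0$ and is stable under multiplication by positive scalars. It need not be convex. The cones used below are countable unions of compact sets, so the events we consider are measurable.

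Let $h,g,g_1,g_2,\dots$ be independent $N(0,I_n)$ vectors. Write

$$D=\operatorname{dist}^2(h,K),\qquad V_k=\operatorname{span}(g_1,\dots,g_k),\qquad V_0=\{0\}.$$

**Lemma S1.1.** *Let $D'=\operatorname{dist}^2(h,K+\mathbb Rg)$. For every $s>0$,*

$$\mathbb E[e^{-sD'};D>0]\le\sqrt{1+2s}\ \mathbb E[e^{-sD};D>0],$$

*with equality if $K$ is convex.*

*Proof.* We may take $K$ closed. The function $f=\operatorname{dist}^2(\cdot,K)$ is homogeneous of degree two. It is locally Lipschitz, hence differentiable almost everywhere.

Let $x$ be a point of differentiability and $c$ a point of $K$ nearest to $x$. Since $f\le\|\cdot-c\|^2$ with equality at $x$, we have $\nabla f(x)=2(x-c)$. Together with homogeneity, this gives

$$\|\nabla f(x)\|^2=4f(x),\qquad x^\top\nabla f(x)=2f(x). \tag{S1}$$

Put $\varphi(t)=f(h+tg)$, so that $D=\varphi(0)$ and $D'=\inf\varphi$. For fixed $t$, the vectors

$$x=\frac{h+tg}{\sqrt{1+t^2}},\qquad y=\frac{th-g}{\sqrt{1+t^2}}$$

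are independent and standard Gaussian. Almost surely, $\varphi(t)=(1+t^2)f(x)$ and $\varphi'(t)=(tx-y)^\top\nabla f(x)$. By (S1),

$$\big(\varphi(t),\,-\varphi'(t)\big)\overset d=\big((1+t^2)D,\ 2\sqrt D\,(Z-t\sqrt D)\big), \tag{S2}$$

where $Z\sim N(0,1)$ is independent of $D$.

The fundamental theorem of calculus, applied to the locally Lipschitz function $\psi=e^{-s\varphi}$, gives

$$e^{-sD'}-e^{-sD}=\sup\psi-\psi(0)\le\int_0^\infty(\psi')_+\,dt+\int_{-\infty}^0(-\psi')_+\,dt .$$

If $K$ is convex, then $\varphi$ is convex. In that case $\psi$ is monotone or first rises and then falls, so equality holds.

The two integrals have the same mean, by the symmetry $g\mapsto-g$. Tonelli's theorem, (S2) and the substitution $v=t\sqrt D$ yield

$$\mathbb E[e^{-sD'}-e^{-sD}]\le4s\,\mathbb E\int_0^\infty\sqrt D\,(Z-t\sqrt D)_+\,e^{-s(1+t^2)D}\,dt=c_s\,\mathbb E[e^{-sD};D>0],$$

with equality for convex $K$. The constant $c_s=4s\int_0^\infty\mathbb E(Z-v)_+e^{-sv^2}dv$ depends on neither $K$ nor $n$.

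To evaluate it, take $n=1$ and $K=\{0\}$. Then $D=h^2$ and $D'=0$, so $1+c_s=1/\mathbb Ee^{-sh^2}=\sqrt{1+2s}$. The lemma follows because $D'=0$ whenever $D=0$. ∎

**Theorem S1.2.** *Let $D_k=\operatorname{dist}^2(h,K+V_k)$ and $\tau=\min\{k\ge0:D_k=0\}$. For every $s>0$,*

$$\mathbb E(1+2s)^{-\tau/2}\le\mathbb Ee^{-sD}.$$

*If $K$ is convex, then equality holds and $D$ has the mixture law $\sum_k\mathbb P(\tau=k)\chi^2_k$, where $\chi^2_0$ is the point mass at zero.*

*Proof.* Let $N_k=(1+2s)^{-(k\wedge\tau)/2}e^{-sD_k}$. On the event $\{D_k=0\}=\{\tau\le k\}$ we have $N_{k+1}=N_k$. For the complementary event, condition on $V_k$ and apply Lemma S1.1 to $K+V_k$. This gives $\mathbb EN_{k+1}\le\mathbb EN_k$, with equality if $K$ is convex.

Now $N_0=e^{-sD}$, and $N_n=(1+2s)^{-\tau/2}$ because $V_n=\mathbb R^n$ almost surely. The last assertion holds because $\chi^2_k$ has Laplace transform $(1+2s)^{-k/2}$. ∎

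**Corollary S1.3.** *Let $A=(g_1,\dots,g_d)$ with $d/n\to\delta\in(0,1)$. Let $K\subseteq\mathbb R^n$ be a random cone independent of $h,g_1,g_2,\dots$, and put $\mathcal E=\{Aw\in K\text{ for some }w\ne0\}$.*

*(a) If $D\ge cn$ w.h.p. for some $c>\delta$, then $\mathbb P(\mathcal E)\to0$.*

*(b) If $K$ is convex and $D\le cn$ w.h.p. for some $c<\delta$, then $\mathbb P(\mathcal E)\to1$.*

*Proof.* Theorem S1.2 extends to random $K$ by conditioning.

(a) Multiplying $A$ on the right by an independent uniform orthogonal matrix preserves its law and rotates $w$ uniformly. So $\mathbb P(\mathcal E)$ is unchanged if we require $w_d\ne0$. In that case $g_d$ or $-g_d$ lies in $K+V_{d-1}$. Either vector can play the role of $h$, so Markov's inequality and Theorem S1.2 give

$$\mathbb P(\mathcal E)\le2\,\mathbb P(\tau<d)\le2(1+2s)^{d/2}\,\mathbb Ee^{-sD}\le2e^{sd}\,\mathbb Ee^{-sD}.$$

Taking $s=\theta/n$ gives $\limsup\mathbb P(\mathcal E)\le2e^{-\theta(c-\delta)}$. Let $\theta\to\infty$.

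(b) The boundary of a convex set has Lebesgue measure zero. Hence

$$\mathbb P(\mathcal E)\ge\mathbb P(g_d\in K+V_{d-1})=\mathbb P(\tau<d).$$

The mixture law gives $\mathbb P(\tau\ge d)\,\mathbb P(\chi^2_d>cn)\le\mathbb P(D>cn)\to0$. Since $\mathbb P(\chi^2_d>cn)\to1$, we get $\mathbb P(\tau<d)\to1$. ∎

## S2 Existence of the MPLE in Cox regression

### Proof of Theorem 3.1

We first check the classical criterion (Jacobsen, 1989):

$$\text{the MPLE exists}\iff X\beta\notin\mathcal M\text{ for every }\beta\ne0. \tag{S3}$$

Up to an additive constant,

$$\ell(X\beta)=\sum_{i:\Delta_i=1}\log\sum_{j:Y_j\ge Y_i}e^{(X_j-X_i)^\top\beta}.$$

If $X\beta\in\mathcal M$ for some $\beta\ne0$, this function is nonincreasing in the direction $-\beta$, so it has no unique minimizer. Otherwise, every unit vector $\beta$ makes some exponent positive, and by compactness the largest exponent is bounded away from zero. Each inner sum also contains the term $e^0$, from $j=i$. The function is therefore coercive and strictly convex, which proves (S3).

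Take $K=\mathbb Rq+\mathcal M$. This convex cone is independent of $(h,A)$, and $\operatorname{dist}^2(h,K)=nH_n$. By (1) and (S3),

$$\mathcal E\subseteq\{\text{the MPLE does not exist}\}\subseteq\mathcal E\cup\{q\in\mathcal M\}\cup\{-q\in\mathcal M\}.$$

Corollary S1.3 gives $\mathbb P(\mathcal E)\to0$ if $\delta<h_L$, and $\mathbb P(\mathcal E)\to1$ if $\delta>h_U$.

It remains to discard the last two events. Write $\Lambda_0(s)=\int_0^s\lambda_0$. Then

$$\mathbb P(\Delta_1=1,\,Y_2\ge Y_1\mid q_1,q_2)=\int\mathbb P(C_1\ge s)^2\,e^{\kappa q_1}e^{-\Lambda_0(s)(e^{\kappa q_1}+e^{\kappa q_2})}\lambda_0(s)\,ds .$$

Since $\mathbb P(\Delta_1=1)>0$, this is bounded away from zero for bounded $q_1,q_2,\kappa$. If this event occurs and $q_1>q_2$, then $q\notin\mathcal M$. If it occurs and $q_1<q_2$, then $-q\notin\mathcal M$. There are $\lfloor n/2\rfloor$ independent pairs of subjects, so $\mathbb P(q\in\mathcal M)$ and $\mathbb P(-q\in\mathcal M)$ tend to zero. ∎

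## S3 Error analysis of the MPLE

We first identify $M$ as a limit and interpret (4). We then apply Corollary S1.3 to two cones generated by vectors of small loss.

The law of $(q_i,Y_i,\Delta_i,h_i)$ does not depend on $n$. We take these variables from one i.i.d. sequence, so that the strong law applies.

### Analysis of the Moreau envelope

**Lemma S3.1.** *Fix $t\in\mathbb R$ and $b,\gamma>0$, and let $J(u)=G_n(u)+\|u-\xi\|^2/(2\gamma)$. Then $n^{-1}\min J\to M(t,b,\gamma)$ almost surely.*

*Proof.* We show that the vector $U$ from (2) nearly minimizes $J$. Its coordinates are i.i.d. Both $U_1$ and $e^{U_1}$ are square integrable, by A0 and the bound $U_1\le\xi_1$. The Glivenko–Cantelli theorem gives

$$S_n(s):=\frac1n\sum_{j:Y_j\ge s}e^{U_j}\to S(s)\quad\text{uniformly in }s.$$

Bound $S_n$ by $S+\varepsilon$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. This gives $\limsup J(U)/n\le M$.

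For the lower bound, fix $y$ below the essential supremum $y_{\max}$ of $Y_1$, so that $S(y)>0$. Let $J_y$ be $J$ with the terms of $G_n$ having $Y_i>y$ removed, and let $m$ be the number of events after time $y$.

The $k$th latest of these events has a risk set of size $N\ge k$. By the Jensen and Cauchy–Schwarz inequalities, its term is at least

$$-\log(n/N)-\|u\|/\sqrt N\ge-(\sqrt n+\|u\|)/\sqrt k .$$

Summing over $k$ gives $J(u)\ge J_y(u)-2\sqrt m\,(\sqrt n+\|u\|)$.

By (2), the gradient $z=\nabla J_y(U)$ has coordinates

$$z_j=\{\Lambda_n(Y_j\wedge y)-\Lambda(Y_j)\}e^{U_j},\qquad \Lambda_n(s)=\frac1n\sum_{i:Y_i\le s}\frac{\Delta_i}{S_n(Y_i)} .$$

Strong convexity gives $J_y(u)\ge J_y(U)+z^\top(u-U)+\|u-U\|^2/(2\gamma)$. Combining the two bounds and minimizing over $\|u-U\|$, we obtain

$$\min J\ge J_y(U)-2\sqrt m\,(\sqrt n+\|U\|)-\frac\gamma2\big(\|z\|+2\sqrt m\big)^2 . \tag{S4}$$

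As $n\to\infty$, we have $\Lambda_n\to\Lambda$ uniformly on $[0,y]$ and $\|U\|^2/n\to\mathbb EU_1^2$. Moreover,

$$\frac{J_y(U)}n\to M-\int_y^\infty R\log S,\qquad \frac mn\to\int_y^\infty R,\qquad \frac{\|z\|^2}n\to\mathbb E\big[\{\Lambda(Y_1\wedge y)-\Lambda(Y_1)\}^2e^{2U_1}\big].$$

The two integrals and the last expectation vanish as $y\uparrow y_{\max}$, by dominated convergence. So (S4) gives $\liminf n^{-1}\min J\ge M$. ∎

For $t,b\in\mathbb R$ and $\gamma>0$, define

$$F_n(t,b,\gamma)=\frac1n\min_u\Big\{\ell(u)+\frac{\|u-tq-bh\|^2}{2\gamma}\Big\}. \tag{S5}$$

This function is jointly convex, because $(v,\gamma)\mapsto\|v\|^2/\gamma$ is. It is concave in $1/\gamma$, being a minimum of affine functions of $1/\gamma$. Completing the square and using Lemma S3.1 gives, for $b>0$,

$$F_n(t,b,\gamma)\to F(t,b,\gamma):=M(t,b,\gamma)-t\,\mathbb E[\Delta_1q_1]-\frac\gamma2\,\mathbb E\Delta_1 .$$

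Replacing $h$ by $-h$ gives convergence for $b<0$.

We use two textbook facts about finite convex functions on an open convex set (Rockafellar, 1970, Theorems 10.8 and 25.2). A sequence that has finite limits on a dense subset converges uniformly on compact sets to a finite convex function. A function that has all partial derivatives at a point is differentiable there.

Thus $F$ extends to a continuous convex function on $\mathbb R^2\times(0,\infty)$ that is differentiable for $b>0$. Almost surely, $F_n\to F$ uniformly on compact sets.

### Optimality conditions

For $b,r>0$, let

$$\Phi(t,b,r)=F(t,b,b\sqrt\delta/r)-\sqrt\delta\,br/2 .$$

This function is convex in $(t,b)$ and concave in $r$. Its gradient vanishes exactly when $\partial_tF=0$, $\partial_bF=\sqrt\delta\,r$ and $\partial_\gamma F=-r^2/2$. With $t=\kappa a$, these are the equations (4). Put

$$t^*=\kappa a^*,\qquad\gamma^*=b^*\sqrt\delta/r^*,\qquad\phi^*=\Phi(t^*,b^*,r^*).$$

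**Lemma S3.2.** *For $b\ge0$, let $W(t,b)=\sup_{\gamma>0}\{F(t,b,\gamma)-\delta b^2/(2\gamma)\}$. Then $W(t,b)>\phi^*$ unless $(t,b)=(t^*,b^*)$.*

*Proof.* For $b>0$ we have $W(t,b)=\sup_r\Phi(t,b,r)$. The critical point $(t^*,b^*,r^*)$ is a saddle point of $\Phi$, so $W(t^*,b^*)=\phi^*$ and

$$\phi^*\le\Phi(t,b,r^*)\le W(t,b).$$

Suppose $W(t,b)\le\phi^*$ with $b>0$. Then $(t,b)$ minimizes $\Phi(\cdot,\cdot,r^*)$ and $r^*$ maximizes $\Phi(t,b,\cdot)$. So $(t,b,r^*)$ is a critical point, and A0 forces $(t,b)=(t^*,b^*)$.

To treat $b=0$, note that for all $b\ge0$,

$$W(t,b)=\sup_{r,\varepsilon>0}\Big\{F\Big(t,b,\frac{\sqrt\delta\,b+\varepsilon}r\Big)-\frac{r(\sqrt\delta\,b+\varepsilon)}2\Big\}.$$

Hence $W$ is convex. If $W(t,0)\le\phi^*$, the midpoint of $(t,0)$ and $(t^*,b^*)$ would contradict the case $b>0$. ∎

### Bounds on the loss

Let $V$ be the column space of $A$, and put $b(x)=\|x\|/\sqrt{(1-\delta)n}$. The cone *generated* by a set consists of $0$ and the positive multiples of its elements.

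**Lemma S3.3.** *For every $\eta>0$, w.h.p. some $x\in V$ satisfies*

$$\|x\|\le2b^*\sqrt n,\qquad\ell(t^*q+x)\le n(\phi^*+\eta). \tag{S6}$$

*Proof.* Put $v=t^*q+b^*h$. Let $u^*$ attain the minimum in (S5) at $(t^*,b^*,\gamma^*)$, and let $\rho_n=\|u^*-v\|^2/n$. Using $u^*$ as a trial point gives, for every $\gamma>0$,

$$F_n(t^*,b^*,\gamma)\le F_n(t^*,b^*,\gamma^*)+\frac{\rho_n}2\Big(\frac1\gamma-\frac1{\gamma^*}\Big).$$

Let $n\to\infty$, and then let $\gamma\to\gamma^*$ from each side. We find

$$\rho_n\to-2(\gamma^*)^2\,\partial_\gamma F(t^*,b^*,\gamma^*)=\delta(b^*)^2,$$

and consequently $\ell(u^*)/n\to\phi^*$.

Also, $\ell(v)/n\le\log(n^{-1}\sum e^{|v_i|})+n^{-1}\sum|v_i|$, and the right side converges to a finite constant. Fix a small $\theta>0$ and set $x_0=(1-\theta)u^*+\theta v-t^*q$. Then

$$\|h-x_0/b^*\|^2/n\to(1-\theta)^2\delta<\delta .$$

W.h.p. $x_0$ satisfies (S6). The first inequality follows from this limit and the triangle inequality. The second follows from the convexity of $\ell$, once $\theta$ is small enough.

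The solutions $x\in\mathbb R^n$ of (S6) form a convex set that depends only on $(q,Y,\Delta)$. The point $x_0$ shows that the cone generated by this set satisfies the hypothesis of Corollary S1.3(b). Since $A$ is almost surely injective, w.h.p. $V$ contains a nonzero point of the cone. A positive multiple of that point satisfies (S6). ∎

**Lemma S3.4.** *Let $Q\subset\mathbb R\times[0,\infty)$ be compact, with $(t^*,b^*)\notin Q$. There is $\eta>0$ such that w.h.p.*

$$\ell(tq+x)>n(\phi^*+\eta)\quad\text{for all }t\in\mathbb R,\ x\in V\text{ with }(t,b(x))\in Q .$$

*Proof.* By Lemma S3.2 and compactness, there are a finite set $\Gamma\subset(0,\infty)$ and numbers $\eta>0$ and $\delta'\in(\delta,1)$ such that

$$\max_{\gamma\in\Gamma}\{F(t,b,\gamma)-\delta'b^2/(2\gamma)\}\ge\phi^*+2\eta\quad\text{on }Q. \tag{S7}$$

Call $x\in\mathbb R^n$ *bad* if some $t$ satisfies both $(t,b(x))\in Q$ and $\ell(tq+x)\le n(\phi^*+\eta)$. The cone $K$ generated by the bad vectors depends only on $(q,Y,\Delta)$.

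By (S5),

$$\ell(tq+x)/n\ge F_n(t,b,\gamma)-\|x-bh\|^2/(2\gamma n).$$

W.h.p. $|F_n-F|<\eta$ on $Q\times\Gamma$. On that event, (S7) forces every bad $x$ to satisfy $\|x-b(x)h\|^2>\delta'b(x)^2n$. In particular $x\ne0$, and expanding the square gives

$$\frac{h^\top x}{\sqrt n\,\|x\|}<\frac{\|h\|^2/n+1-\delta-\delta'}{2\sqrt{1-\delta}} .$$

The right side does not depend on $x$, and its limit is less than $\sqrt{1-\delta}$.

The squared distance from $h$ to the ray through $x$ is $\|h\|^2-(h^\top x/\|x\|)_+^2$. Hence $\operatorname{dist}^2(h,K)\ge cn$ w.h.p. for some $c>\delta$. By Corollary S1.3(a), w.h.p. $V$ contains no bad vector. ∎

### Proof of Theorems 4.1 and 4.2

Let the columns of $B$ be an orthonormal basis of $(\beta^*)^\perp$. Under A1, the change of parameter in (1) can be taken to be

$$\beta=(t/\kappa)\beta^*+\sqrt p\,Bw,\qquad A=\sqrt p\,XB. \tag{S8}$$

Let $b_0=2b^*/\sqrt{1-\delta}$ and $0<\varepsilon<b_0$. Take $\eta$ from Lemma S3.4 for the set

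$$Q=\{(t,b):b\ge0,\ \varepsilon\le\|(t,b)-(t^*,b^*)\|\le b_0\}.$$

Consider the closed convex set

$$\mathcal L=\{(t,x)\in\mathbb R\times V:\ \ell(tq+x)\le n(\phi^*+\eta)\}$$

and the continuous function $\|(t,b(x))-(t^*,b^*)\|$ on it. W.h.p. this function takes a value at most $b_0$, by Lemma S3.3, and takes no value in $[\varepsilon,b_0]$, by Lemma S3.4. Since $\mathcal L$ is connected, the function is then below $\varepsilon$ on all of $\mathcal L$.

In particular, $\mathcal L$ is nonempty and bounded. A nonzero $\beta$ with $X\beta\in\mathcal M$ would make it unbounded, so the MPLE exists by (S3). Write $(\widehat t,\widehat w)$ for its coordinates and put $\widehat x=A\widehat w$. Since $(\widehat t,\widehat x)\in\mathcal L$ and $\varepsilon$ is arbitrary,

$$\widehat t\to^p\kappa a^*,\qquad\|\widehat x\|^2/n\to^p(1-\delta)(b^*)^2. \tag{S9}$$

It remains to pass from $\widehat x$ to $\widehat w=A^+\widehat x$, where $A^+=(A^\top A)^{-1}A^\top$. Let $e=\widehat x/\|\widehat x\|$. On the event of vanishing probability where this is undefined, let $e$ be any unit vector of $V$ determined by $V$.

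Given $(q,Y,\Delta)$ and $V$, the vector $e$ is fixed, and the law of $A$ is invariant under orthogonal maps of $V$. So the law of $\|A^+e\|$ is unchanged if $e$ is replaced by a uniform unit vector of $V$. Such a vector is $A(A^\top A)^{-1/2}\omega$, with $\omega$ uniform on the unit sphere of $\mathbb R^d$ and independent of $A$. Therefore

$$\|A^+e\|^2\overset d=\omega^\top(A^\top A)^{-1}\omega\overset d=\big((A^\top A)^{-1}\big)_{dd}=\frac1{\operatorname{dist}^2(g_d,V_{d-1})}\sim\frac1{\chi^2_{n-d+1}},$$

where $g_1,\dots,g_d$ are the columns of $A$. Thus $n\|A^+e\|^2\to^p1/(1-\delta)$, and (S9) gives $\|\widehat w\|\to^pb^*$.

By (S8), this proves Theorem 4.1. Theorem 4.2 follows by taking $a=1$ and $a=a^*$ in the identity

$$\|\widehat\beta-a\beta^*\|^2/p=(\widehat t-\kappa a)^2+\|\widehat w\|^2 .\qquad∎$$

### Proof of Theorem 4.3

The coordinate vectors indexed by $\mathcal S$ are orthogonal to $\beta^*$, so we may take them as the first $l$ columns of $B$. Then $\widehat\beta_{\mathcal S}=\sqrt p\,(\widehat w_1,\dots,\widehat w_l)^\top$. Set $\widehat w=0$ when the MPLE does not exist.

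For an orthogonal matrix $O$, replacing $A$ by $AO$ preserves the law of the data and replaces $\widehat w$ by $O^\top\widehat w$. Hence $\widehat w\overset d=\|\widehat w\|\,Z/\|Z\|$, with $Z\sim N(0,I_d)$ independent of $\widehat w$. Since $\|\widehat w\|\to^pb^*$ and $\|Z\|/\sqrt p\to^p1$, Slutsky's theorem completes the proof. ∎
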